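# Coalition formation with a fixed number of resource types: the exact approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies coalition formation for task allocation in the resource model. Agents carry vectors of resources, each task has a requirement vector and a utility, and disjoint coalitions are sought that maximize the utility of the satisfied tasks. We fix the number $p$ of resource types and place no bound on coalition sizes, agent types or utilities. Let $\chi(p)=\lfloor(1+\sqrt{8p+1})/2\rfloor$, which is about $\sqrt{2p}$. For every fixed $p\ge 3$ we give a deterministic polynomial time algorithm with performance ratio exactly $\chi(p)$. For $p\le2$, where $\chi(p)=2$, the ratio is $2+\epsilon$ for any fixed $\epsilon>0$. For every $p$, any ratio below $\chi(p)$ is NP-hard to achieve. The growth with $p$ is caused by at most $p$ tasks: the algorithm obtains a $\frac12-\epsilon$ fraction of the utility that remains in an optimal solution after at most $p$ tasks are deleted. If the requirements are polynomially bounded integers, ratio $2+\epsilon$ is achievable for every fixed $p$. The degree of the polynomial running times depends on $p$ and $\epsilon$.

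**Keywords** Coalition formation · Task allocation · Approximation algorithms · Vector covering

## 1 Introduction

When no agent can complete a task alone and the team cannot complete every task, two decisions must be made together: which tasks to attempt, and which agents to pool for each. The resource model, which goes back to Shehory and Kraus [20], is a standard formalization. A coalition satisfies a task if its combined resources meet the task's requirement in each of $p$ resource types.

Service and Adams [19] showed that with $m$ tasks this problem is NP-hard to approximate within $m^{1-\epsilon}$. They then looked for natural restrictions that admit guarantees, and gave algorithms for a bounded number of agent types and for a bounded coalition size.

Their hardness proof, however, introduces a new resource for every edge of a graph, while their experiments use three resources. A team may well have many agents, all different, and need large coalitions, and yet be described by a few quantities such as payload, energy and bandwidth. This raises the question of what can be guaranteed when only $p$ is bounded. In their second formalization, the service model, a fixed number of services implies a fixed number of agent types, and the problem is solvable exactly. In the resource model every agent can be its own type even when $p=1$. To our knowledge, no performance ratio depending only on $p$ was known for any $p\ge2$.

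We answer the question for every $p$. Define

$$\chi(p)=\max\Big\{c\in\mathbb N:\binom c2\le p\Big\}=\Big\lfloor\frac{1+\sqrt{8p+1}}2\Big\rfloor .$$

| $p$ | 1–2 | 3–5 | 6–9 | 10–14 | 15–20 |
|---|---|---|---|---|---|
| $\chi(p)$ | 2 | 3 | 4 | 5 | 6 |

For fixed $p$ and fixed $\epsilon\in(0,\frac12)$ we prove the following.

1. Ratio $\chi(p)$ is achievable in polynomial time if $p\ge3$, and ratio $2+\epsilon$ if $p\le2$ (Corollary 5.5). No ratio below $\chi(p)$ is achievable unless $P=NP$ (Theorem 4.1).
2. The same algorithm obtains utility at least $(\frac12-\epsilon)(\mathrm{OPT}-p\,u_{\max})$, where $u_{\max}$ is the largest utility of a task (Corollary 5.5).
3. Utility $(\frac12-\epsilon)\mathrm{OPT}$ is achievable in polynomial time if the requirements are polynomially bounded integers, or if they may be missed by an inverse polynomial fraction (Theorem 5.6).

The algorithm rests on two ideas. The first concerns the many tasks of small utility. With one resource, a fractional solution can be rounded by replacing each agent with a slightly stronger one. With several resources there may be no stronger agent, as the vectors $(1,3),(2,2),(3,1)$ show. But the first and third of these vectors together dominate the second. The Erdős–Szekeres theorem lets us arrange almost all replacements in this way, at a cost of a factor of two for every fixed $p$.

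The second idea concerns the few tasks of large utility. We show that each resource creates a conflict between at most one pair of them. Any conflict-free set of these tasks can be satisfied together with almost half of the remaining utility. The conflicts form a graph with at most $p$ edges, and $\chi(p)$ is the largest chromatic number of such a graph.

Section 2 reviews earlier work, and Sect. 3 defines the problem. The lower bounds are proved in Sect. 4 and the algorithms are developed in Sect. 5. Section 6 concludes.

## 2 Related work

Most guarantees for task allocation by coalitions depend on the coalition size. Shehory and Kraus [20] gave a greedy algorithm for coalitions of at most $k$ agents, which Vig and Adams [22] adapted to robots. Zhang and Parker [23] analyzed further greedy rules. Aziz et al. [2] studied a budgeted model, with ratios linear in the largest number of robots that a task needs. Aziz and de Keijzer [3] gave exact algorithms for coalitional games with a bounded number of player types. Two lines of work are especially close to ours.

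### 2.1 Service and Adams' algorithms

For $n$ agents of $j$ types, Service and Adams [19] compute an optimal solution in time $O(n^{2j}m)$. For coalitions of size at most $k$ they obtain ratio $k+1$, which in the resource model takes time $O(n^km)$. Fixing $p$ bounds neither $j$ nor $k$, since both can be of order $n$. Our guarantees are measured against the optimum over coalitions of all sizes.

### 2.2 Bin covering algorithms

For $p=1$ the resource model is generalized bin covering with unit supply. Hellwig and Souza [13] gave a 5-approximation, and a recent preprint [5] gives improved algorithms for this one-dimensional problem. A folklore reduction from Partition excludes ratios below 2. Our contribution concerns $p\ge2$.

When all tasks are identical, the problem is vector bin covering. Alon et al. [1] gave ratios $p$ and $O(\log p)$. Sandeep [18] proved a lower bound of order $\log p/\log\log p$ when $p$ is part of the input, and Ray [17] excluded an asymptotic approximation scheme for $p\geq 2$. These algorithms do not choose among tasks with different requirements and utilities. Theorem 4.1 shows that their logarithmic ratio cannot extend to that setting.

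We use several established techniques. Rounding a configuration linear program after grouping similar items comes from bin packing [10,14] and bin covering [8]. Caprara et al. [6] extended grouping to vectors that split into a bounded number of chains under domination. Our chains may increase in some coordinates and decrease in others, so they exist in every instance. They come from the Erdős–Szekeres theorem [9], applied to groups of points in the spirit of Suk and Zeng [21]. Lemma 5.1 is an iterated rounding argument in the style of [4,16]. Lemma 5.3 combines partial enumeration [11] with approximate separation [12,14].

## 3 Problem description

Let $\mathcal A$ be a set of $n$ agents and $\mathcal T$ a set of $m$ tasks.

**Definition 1** (Resource model) Agent $a$ provides $r_{a,i}$ units of resource $i$, for $i=1,\dots,p$. Task $t$ requires $d_{t,i}$ units of resource $i$ and has utility $u_t$. For a coalition $C\subseteq\mathcal A$ let $r_i(C)=\sum_{a\in C}r_{a,i}$. The coalition *satisfies* $t$ if $r_i(C)\ge d_{t,i}$ for all $i$. A solution assigns pairwise disjoint satisfying coalitions to a set $S$ of tasks. Its utility is $u(S)=\sum_{t\in S}u_t$, and OPT is the greatest utility of a solution.

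All data are nonnegative integers written in binary, and utilities are positive. Rational data can be scaled to this form. We assume that every task requires a positive amount of some resource, since other tasks can be completed for free. An algorithm has *performance ratio* $\rho$ if it always obtains utility at least $\mathrm{OPT}/\rho$.

**Definition 2** (Fractional coalition structure) A fractional coalition structure $x$ is a list of pairs $(t,C)$, where $C$ satisfies $t$, with rational weights $x_{t,C}>0$ such that

$$\sum_Cx_{t,C}\le1\quad\text{for each task } t,\qquad w_a:=\sum_{(t,C):\,a\in C}x_{t,C}\le1\quad\text{for each agent } a.$$

Its utility is $u(x)=\sum_{(t,C)}u_tx_{t,C}$.

## 4 Complexity results

The first lower bound places a copy of the Partition reduction on every edge of a complete graph.

**Theorem 4.1** *For every fixed $p\ge1$, it is NP-hard to achieve a performance ratio below $\chi(p)$, even when all utilities are 1.*

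*Proof* Partition asks whether given positive integers with sum $2N$ can be split into two groups of sum $N$. It is NP-hard [15].

Create $c=\chi(p)$ tasks of utility 1. Since $\binom c2\le p$, each pair of tasks can be given a resource of its own. Both tasks of the pair require $N$ units of it, and no other task requires any. For each pair and each given integer, create an agent that has this many units of the pair's resource and nothing else.

If a split exists, applying it to every pair satisfies all $c$ tasks. Conversely, if any two tasks are both satisfied, the agents holding their common resource yield a split. So OPT is either $c$ or at most 1, and an algorithm with ratio below $c$ distinguishes the two cases. ∎

Our algorithms treat $p$ as a constant, and the next result shows that this is necessary. It adapts an encoding of independent sets by packing constraints due to Chekuri et al. [7].

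**Theorem 4.2** *If $p$ is part of the input, then for every $\epsilon>0$ it is NP-hard to achieve ratio $p^{1-\epsilon}$, even when all numbers are at most $p$.*

*Proof* Take a graph on $p$ vertices. For each vertex $v$ create a resource, $p$ agents that each hold one unit of it, and a task of utility 1. This task requires $p$ units of the resource of $v$ and one unit of the resource of each neighbor of $v$.

Two adjacent tasks together require $p+1$ units of some resource. An independent set of tasks requires at most $p$ units of every resource, and so can be satisfied. Hence the satisfiable sets of tasks are exactly the independent sets. The largest independent set is NP-hard to approximate within $p^{1-\epsilon}$ [24]. ∎

## 5 Bounded number of resource types

From now on $p$ is fixed. We first describe a kind of fractional assignment that can always be made integral. We then convert any fractional coalition structure into such an assignment, losing about half of its utility and a constant number of tasks. Finally, we treat the most valuable tasks separately to remove the additive loss.

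### 5.1 Slots, bins and plans

A *receiver* holds a share $z_a\ge0$ of each agent $a$. There are two kinds.

- A *slot* has shares that sum to 1. A *filling* of the slot is a single agent with a positive share.
- A *bin* has a *scale* $(v_1,\dots,v_p)\ge0$. A *filling* of the bin is a set $Z$ of agents with positive shares such that

$$r_i(Z)\ \ge\ \sum_az_a\min\{r_{a,i},v_i\}-2p\,v_i\qquad\text{for all } i.\tag{1}$$

Given a collection of receivers, the *load* on an agent is the sum of its shares in all of them.

**Lemma 5.1** *If every load is at most 1, then pairwise disjoint fillings of all the receivers can be found in polynomial time.*

*Proof* Add a dummy receiver, subject to no conditions, that raises every load to exactly 1. Call a share *floating* if it lies strictly between 0 and 1. Only floating shares will be changed. Suppose there are $E>0$ of them. We seek a nonzero change to them that preserves

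- the load of every agent that has a floating share,
- the sum of the shares of every slot that has a floating share, and
- the $p$ sums $\sum_az_a\min\{r_{a,i},v_i\}$ of every bin that has more than $2p$ floating shares.

An agent or slot with a floating share has at least two, because its shares sum to 1. So the agents contribute at most $E/2$ homogeneous linear equations. The receivers also contribute at most $E/2$, and strictly fewer unless all floating shares belong to slots. In that case the equations are dependent, since the agent equations and the slot equations have the same sum. A nonzero change therefore exists. Move along it until some floating share reaches 0 or 1, and repeat.

At the end every share is 0 or 1. Each agent belongs to one receiver, and each slot has one agent. The sums of a bin are unchanged until it has at most $2p$ floating shares. After that, its $i$-th sum can fall by at most $2pv_i$. This gives (1). ∎

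A *plan* for a set $S$ of tasks gives each task of $S$ its own receivers, in such a way that any disjoint fillings of these receivers together satisfy the task. By Lemma 5.1, a plan with loads at most 1 yields a solution of utility $u(S)$.

### 5.2 Rounding a fractional coalition structure

**Theorem 5.2** *For every $p\ge1$ and rational $\delta\in(0,1)$ there is an integer $K=K(p,\delta)$ with the following property. Let $x$ be a fractional coalition structure whose tasks have utility at most $\bar u$. In polynomial time one can construct a plan for a set $S$ of these tasks such that the load on each agent $a$ is at most $w_a$ and*

$$u(S)\ \ge\ \frac{1-\delta}{2}\,\big(u(x)-K\bar u\big).$$

The load bound is $w_a$, and not just 1, so the plan can be combined with other uses of the agents. Algorithm 5.1 outlines the construction, and its terms are defined in the proof.

**Algorithm 5.1** Rounding a Fractional Coalition Structure

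```
1: Assign a level to each task and discard the levels below j0
2: for each remaining level do
3:    Group the large agents into cells and the coalitions into profiles
4:    Select tasks using an optimal vertex of program (4)
5:    Arrange the requests for large agents in monotone chains
6:    Give each exceptional task one bin
7:    Give each regular task one bin, and two slots per request
8: end for
```

*Proof* We use the constants

$$\alpha=\frac{1-\delta}2,\qquad D=p(2^p+2)+1,\qquad c_1=(2p)^p+4p+2,\qquad c_2=(2p+1)(c_1+p2^D).$$

Let $j_0$ be the least integer with $2^{j_0}\ge2c_2/\delta$, and let $K=p2^{Dj_0}$.

**Step 1: scales and levels.** For $y\ge0$ and $v>0$ let $[y]_v=\min\{y/v,1\}$. Let $[y]_0=1$ for $y>0$, and let $[0]_0=0$. In all cases $v[y]_v=\min\{y,v\}$. Moreover, $r_i(C)>v$ implies $\sum_{a\in C}[r_{a,i}]_v\ge1$.

The function $N_i(v)=\sum_aw_a[r_{a,i}]_v$ is continuous and nonincreasing on $[0,\infty)$, and it tends to 0. For $\lambda>0$ let $v_i(\lambda)$ be the least $v\ge0$ with $N_i(v)\le\lambda$. Then $v_i(\lambda)$ is nonincreasing in $\lambda$ and vanishes for $\lambda\ge n$. Whenever it is positive, $N_i(v_i(\lambda))=\lambda$. Hence

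$$\sum_aw_a[r_{a,i}]_{v_i(\lambda)}\le\lambda\qquad\text{and}\qquad\sum_aw_a\min\{r_{a,i},v_i(\lambda)\}=\lambda\,v_i(\lambda).\tag{2}$$

Between consecutive values $r_{a,i}$, the function $N_i$ is affine in $1/v$. So $v_i(\lambda)$ can be computed exactly.

The *level* of a task $t$ is the least $j\ge0$ such that $d_{t,i}>v_i(2^{D(j+1)})$ for some $i$. It exists because $t$ has a positive requirement. A task of level $j\ge1$ has $d_{t,i}\le v_i(2^{Dj})$ for all $i$. In particular $2^{Dj}<n$.

Let $\lambda=2^{D(j+1)}$. A coalition $C$ that satisfies a task of level at most $j$ has $\sum_i\sum_{a\in C}[r_{a,i}]_{v_i(\lambda)}\ge1$. Multiplying by $x_{t,C}$, summing and applying (2) gives

$$\sum_{t\text{ of level}\,\le j}\ \sum_Cx_{t,C}\ \le\ p\,2^{D(j+1)}.\tag{3}$$

Discard the tasks of level below $j_0$. By (3) they contribute at most $K\bar u$ to $u(x)$.

In Steps 2–5 we fix a level $j\ge j_0$ and consider only pairs $(t,C)$ of that level. Let $w^j_a$ be the total weight of the pairs that contain $a$, and let $w^j(Q)=\sum_{a\in Q}w^j_a$. Put

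$$g=2^j,\qquad b_i=v_i(g^{D+1}),\qquad\sigma=g^{D-1-2^p}\ge1.$$

**Step 2: cells and profiles.** Call an agent *large* if $r_{a,i}>b_i$ for some $i$, and *small* otherwise. By (2), the large agents have total $w^j$-weight at most $pg^{D+1}$.

For each $i$, list the large agents in nondecreasing order of $r_{a,i}$. Define

$$\ell_i(a)=\Big\lfloor\frac1\sigma\sum_{a'\text{ before }a}w^j_{a'}\Big\rfloor .$$

If $\ell_i(a')>\ell_i(a)$, then $r_{a',i}\ge r_{a,i}$. The large agents with a common value of $\ell_i$ form a *slab*. A slab has weight less than $\sigma+1\le2\sigma$. The large agents with a common vector $(\ell_1,\dots,\ell_p)$ form a *cell*. The number of cells is at most

$$(pg^{2^p+2}+1)^p\le(2p)^pg^{D-1}.$$

For a coalition $C$, let $C^\circ$ be its set of small members and let $\phi_i(C)=\sum_{a\in C^\circ}[r_{a,i}]_{b_i}$. Then $r_i(C^\circ)=b_i\phi_i(C)$. If $\phi_i(C)<g^2$ for all $i$, the *profile* of $C$ is $\kappa(C)=(\lfloor\phi_1(C)\rfloor,\dots,\lfloor\phi_p(C)\rfloor)$. Otherwise $\kappa(C)=\infty$. There are at most $g^{2p}+1\le2g^{D-1}$ profiles.

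Let $W_\kappa$ be the total weight of the pairs with profile $\kappa$. By (2), $g^2W_\infty\le pg^{D+1}$, so $W_\infty\le pg^{D-1}$.

**Step 3: selecting tasks.** Introduce a variable $\xi_{t,C}\ge0$ for each listed pair of level $j$. Maximize $\sum u_t\xi_{t,C}$ subject to

$$\begin{aligned}
\textstyle\sum_C\xi_{t,C}&\le1&&\text{for each task } t,\\
\textstyle\sum_{(t,C)}|C\cap Q|\,\xi_{t,C}&\le\alpha\,w^j(Q)&&\text{for each cell } Q,\\
\textstyle\sum_{(t,C):\,\kappa(C)=\kappa}\xi_{t,C}&\le\alpha\,W_\kappa&&\text{for each profile }\kappa.
\end{aligned}\tag{4}$$

Compute an optimal vertex $\xi$, and let $S_j$ be the set of tasks that have a positive variable. Since $\alpha x$ is feasible, $u(S_j)$ is at least $\alpha$ times the contribution of level $j$ to $u(x)$. The set $S=\bigcup_{j\ge j_0}S_j$ therefore has the utility claimed. It remains to construct a plan for all of $S$.

Call a task of $S_j$ *split* if it has a variable strictly between 0 and 1. Otherwise call it *whole*, and let $C_t$ be its unique coalition with $\xi_{t,C_t}=1$.

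With slack variables added, a vertex has at most as many nonzero variables as there are constraints. Each task accounts for at least one nonzero variable in its own constraint, and a split task for at least two. So the number of split tasks is at most the number of cells and profiles, which is at most $((2p)^p+2)g^{D-1}$. By (3) and the profile constraints, there are at most $p2^Dg^D$ whole tasks.

**Step 4: chains.** A *request* is a pair $(t,a)$, where $t$ is whole and $a$ is a large member of $C_t$. It lies in the cell and the slabs of $a$. By (4), a cell $Q$ contains at most $\alpha w^j(Q)$ requests. Hence a slab contains at most $\sigma$ requests, and there are at most $pg^{D+1}$ requests altogether.

A *chain* is a sequence of $g^2$ requests along which each of $\ell_1,\dots,\ell_p$ is strictly increasing or strictly decreasing. We claim that any $pg^{D-1}=p\sigma g^{2^p}$ requests contain a chain.

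First choose $g^{2^p}$ of them greedily so that no two share a slab. This is possible because each choice eliminates at most $p\sigma$ requests, itself included. Order the chosen requests by $\ell_1$. The Erdős–Szekeres theorem [9] implies that any sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$, and dynamic programming finds one. Apply this successively to $\ell_2,\dots,\ell_p$. After these $p-1$ square roots, $g^2$ requests remain, which proves the claim.

Remove chains one at a time until fewer than $pg^{D-1}$ requests are left. At most $pg^{D+1}/g^2=pg^{D-1}$ chains are removed. Call a request *bad* if it is left over, or is first or last in its chain. There are at most $3pg^{D-1}$ bad requests.

Call a task of $S_j$ *exceptional* if it is split, if $\kappa(C_t)=\infty$, or if it has a bad request. Call it *regular* otherwise. At most $W_\infty$ whole tasks have profile $\infty$. The number of exceptional tasks is thus at most

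$$\big((2p)^p+2+p+3p\big)g^{D-1}=c_1g^{D-1}.$$

**Step 5: receivers.** An exceptional task $t$ gets one bin, with scale $(v_i(g^D))_i$ and shares $(2p+1)w_a/g^D$. By (1) and (2), every filling provides at least $v_i(g^D)\ge d_{t,i}$ units of resource $i$. So it satisfies $t$.

A regular task $t$, with $\kappa=\kappa(C_t)$, gets one bin with scale $(b_i)_i$ and shares

$$z_a=\frac{(2p+1)w_a}{g^{D+1}}+\frac1{W_\kappa}\sum_{(t',C):\ \kappa(C)=\kappa,\ a\in C^\circ}x_{t',C}.$$

By (2), the first term contributes $(2p+1)b_i$ to the sum in (1). The second term contributes an average of quantities $r_i(C^\circ)\ge\kappa_ib_i$. Every filling therefore provides at least $(\kappa_i+1)b_i\ge r_i(C_t^\circ)$ units of resource $i$. So the bin replaces the small members of $C_t$.

For each request $(t,a)$ of a regular task, let $Q^-$ and $Q^+$ be the cells of the preceding and following requests in its chain. Give $t$ one slot for each $Q\in\{Q^-,Q^+\}$, with shares $w^j_{a'}/w^j(Q)$ for $a'\in Q$. The denominator is positive because $Q$ contains a request.

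For each $i$, one of these two cells has a greater value of $\ell_i$ than $a$ has. The agent that fills its slot has at least $r_{a,i}$ units of resource $i$. So the two slots together replace $a$, and the receivers of $t$ together satisfy $t$.

**Step 6: loads.** Consider one level $j$. Each request is adjacent to at most two others in its chain. So at most $2\alpha w^j(Q)$ slots draw on a cell $Q$, and the slots put load at most $2\alpha w^j_a$ on a large agent $a$.

At most $\alpha W_\kappa$ regular tasks have profile $\kappa$. So the second terms in the bins of the regular tasks put load at most $\alpha w^j_a$ on a small agent $a$.

The remaining shares at this level are multiples of $w_a$, and they total at most

$$(2p+1)\Big(\frac{c_1g^{D-1}}{g^D}+\frac{p2^Dg^D}{g^{D+1}}\Big)w_a=\frac{c_2}{2^j}\,w_a .$$

Summing over all levels $j\ge j_0$, the load on $a$ is at most

$$2\alpha w_a+2c_22^{-j_0}w_a\le(1-\delta)w_a+\delta w_a=w_a .$$

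There are $O(\log n)$ levels, and each step takes polynomial time. ∎

### 5.3 Reserving agents for valuable tasks

To avoid the loss $K\bar u$, we commit in advance to a set $F$ of valuable tasks and assign some of their agents explicitly. A *seed* consists of

- disjoint sets of tasks $F$ and $L$,
- pairwise disjoint sets of agents $B_t$, one for each $t\in F$, and
- thresholds $\theta_1,\dots,\theta_p\ge0$.

Let $\mathcal A'=\mathcal A\setminus\bigcup_{t\in F}B_t$, and let $e_{t,i}=\max\{d_{t,i}-r_i(B_t),0\}$ be the residual requirement of $t\in F$.

The program of the seed has a variable $x_{t,C}\ge0$ for each $t\in L$ and each $C\subseteq\mathcal A'$ that satisfies $t$. It also has a variable $y_{t,a}\ge0$ for each $t\in F$ and $a\in\mathcal A'$. It maximizes $u(x)$ subject to

$$\begin{aligned}
\textstyle\sum_Cx_{t,C}&\le1&&(t\in L),\\
\textstyle\sum_{(t,C):\,a\in C}x_{t,C}+\sum_{t\in F}y_{t,a}&\le1&&(a\in\mathcal A'),\\
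\textstyle\sum_{a\in\mathcal A'}y_{t,a}\min\{r_{a,i},\theta_i\}&\ge e_{t,i}+2p\theta_i&&(t\in F,\ 1\le i\le p).
\end{aligned}\tag{5}$$

By (1), any filling of the bin with scale $\theta$ and shares $(y_{t,a})_a$, together with $B_t$, satisfies $t\in F$.

**Lemma 5.3** *Fix $p$ and $\delta>0$. In polynomial time one can decide whether (5) is feasible. If it is, and its optimum is $\omega$, one can find in polynomial time a feasible solution of value at least $\omega/(1+\delta)-1$.*

*Proof* The program is feasible if and only if it is feasible with $x=0$, which is a condition of polynomial size. Assume that it is feasible.

We first show that, given prices $\pi_a\ge0$, a coalition satisfying $t$ can be found whose price is within a factor $1+\delta$ of the minimum, if any such coalition exists. Let $k=\lceil p/\delta\rceil$ and try every set $X\subseteq\mathcal A'$ of at most $k$ agents. If $X$ satisfies $t$, it is a candidate. If $|X|=k$, also compute a cheapest fractional completion of $X$, using other agents of price at most $\min_{a\in X}\pi_a$, each to an extent of at most 1. An optimal vertex has at most $p$ fractional coordinates, and rounding them up gives a candidate. If a cheapest coalition has at most $k$ members, it is itself a candidate. Otherwise, when $X$ consists of its $k$ most expensive members, the rounding adds at most a $p/k\le\delta$ fraction of its price.

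The dual of (5) has polynomially many variables. These include $\beta_t$ for the first family of constraints and $\pi_a$ for the second. Its only exponential family of constraints is $\beta_t+\pi(C)\ge u_t$.

For an integer $\zeta$, run the ellipsoid method [12] on the dual, with the added constraint that the objective be at most $\zeta$. At each point, check the polynomial families directly. Then, for each $t$, check the constraint of the coalition found above. There are two outcomes.

- *Some point passes all checks.* Then $\beta_t+(1+\delta)\pi(C)\ge u_t$ for all pairs $(t,C)$. The point is thus dual feasible for the variant of (5) in which $x$ is multiplied by $1+\delta$ in the agent constraints. That variant has optimum at least $\omega/(1+\delta)$, so $\omega/(1+\delta)\le\zeta$.
- *The method certifies infeasibility,* using polynomially many pairs $(t,C)$. By duality, program (5) restricted to these pairs has optimum greater than $\zeta$.

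The second outcome occurs for $\zeta=-1$ and the first for $\zeta=u(L)$. Binary search finds a $\zeta$ that has the second outcome while $\zeta+1$ has the first. Solving the restricted program for $\zeta$ gives the required solution. ∎

### 5.4 The complete algorithm

Fix a rational $\epsilon\in(0,\frac12)$ and set

$$\delta=\epsilon/2,\qquad K=K(p,\delta),\qquad h=2p+K+1,\qquad M=\lceil2ph/\delta\rceil .$$

For each $i$, fix a list of all agents in nonincreasing order of $r_{a,i}$, called *list* $i$.

**Algorithm 5.2** Coalition Formation for a Fixed Number of Resources

```
 1: for each set H of between 1 and h tasks, and each subset F of H do
 2:    L ← the tasks outside H whose utility is at most every utility in H
 3:    for each choice, for every i, of a prefix G_i of list i and of
       a threshold θ_i that is 0 or one of the numbers r_{a,i} do
 4:       for each labeling of G_1 ∪ ... ∪ G_p by H ∪ {0} such that, within
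          each G_i, all labels except possibly one occur at most M times do
 5:          B_t ← the agents labeled t, for each t in F
 6:          if program (5) is feasible then
 7:             Compute (x, y) by Lemma 5.3
 8:             Convert x into a plan for a set S by Algorithm 5.1
 9:             For each t in F, add a bin with scale θ and shares y_t
10:             Fill all receivers by Lemma 5.1 and record the solution for F ∪ S
11:          end if
12: Return the best recorded solution, or the empty solution if there is none
```

The loads in line 10 are at most $w_a+\sum_{t\in F} y_{t,a}\le1$, and they vanish outside $\mathcal A'$. So every recorded solution is valid.

A labeling of $G_i$ is determined by its unrestricted label and by at most $M$ agents for each other label. Line 4 therefore has at most $((h+1)(n+1)^{Mh})^p$ choices, and the algorithm runs in polynomial time.

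**Theorem 5.4** *Fix $p\ge1$ and a rational $\epsilon\in(0,\frac12)$, and let $T^*$ be the set of tasks satisfied by an optimal solution. There is a graph $\Gamma$ on a set $V\subseteq T^*$, with at most $p$ edges and no isolated vertices, that has the following property. For every independent set $I$ of $\Gamma$, Algorithm 5.2 obtains utility at least*

$$u(I)+\Big(\frac12-\epsilon\Big)\,u(T^*\setminus V).$$

*Proof* Assume $T^*\ne\emptyset$, and let $C_t^*$ be the coalition of $t$ in the optimal solution. Let $H$ consist of the $\min\{h,|T^*|\}$ most valuable tasks of $T^*$, and let $\bar u=\min_{t\in H}u_t$. Partition the agents into *parts*: $P_t=C_t^*$ for each $t\in H$, and a part $P_0$ holding all other agents.

*The conflict graph.* For each $i$, let $G_i$ be the shortest prefix of list $i$ that contains at least $M$ members of each of two different parts. Let $\theta_i=r_{a,i}$, where $a$ is the last agent of $G_i$. If the two parts are $P_s$ and $P_t$ with $s,t\in H$, put the edge $st$ in $\Gamma$. If no such prefix exists, let $G_i=\mathcal A$ and $\theta_i=0$, and add no edge. Let $V$ be the set of endpoints of the edges, so that $|V|\le2p$.

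In either case, all parts except possibly one have at most $M$ members in $G_i$. Also, every agent outside $G_i$ has $r_{a,i}\le\theta_i$.

Given an independent set $I$, let $F=I\cup(H\setminus V)$. No edge of $\Gamma$ joins two tasks of $F$. Let $G=\bigcup_iG_i$, and label each agent of $G$ by its part. The algorithm tries these choices. For them, $B_t=P_t\cap G$ and $T^*\setminus H\subseteq L$.

*A feasible point of (5).* Let $U=\mathcal A\setminus\bigcup_{t\in F}P_t$, which is contained in $\mathcal A'$. Set

$$\begin{aligned}
y_{t,a}&=1&&\text{for } t\in F,\ a\in P_t\setminus G,\\
y_{t,a}&=\delta/h&&\text{for } t\in F,\ a\in U,\\
x_{t,C_t^*}&=1-\delta&&\text{for } t\in T^*\setminus H,
\end{aligned}$$

and set all other variables to 0. The coalitions used by $x$ are disjoint subsets of $P_0\subseteq U$, and $|F|\le h$. So the first two families of constraints hold.

For the third family, fix $t\in F$ and a resource $i$. The agents of $P_t\setminus G$ have $r_{a,i}\le\theta_i$, so they contribute $r_i(P_t\setminus G)\ge e_{t,i}$. This suffices if $\theta_i=0$.

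If $\theta_i>0$, then two parts each have at least $M$ members in $G_i$. They do not both belong to tasks of $F$, since $F$ contains no edge. Hence $U$ contains $M$ agents with $r_{a,i}\ge\theta_i$. These agents contribute a further $M\delta\theta_i/h\ge2p\theta_i$, as required.

*The utility.* The program is feasible, so the algorithm records a solution that satisfies all of $F$. If $H=T^*$, this already proves the theorem.

Otherwise $|H|=h$. The optimum of (5) is at least $(1-\delta)u(T^*\setminus H)$. By Lemma 5.3 and Theorem 5.2,

$$u(S)\ \ge\ \frac{1-\delta}2\Big(\frac{1-\delta}{1+\delta}\,u(T^*\setminus H)-1-K\bar u\Big)\ \ge\ \Big(\frac12-\epsilon\Big)u(T^*\setminus H)-\frac{K+1}2\,\bar u .$$

The last step uses $\bar u\ge1$ and $(1-\delta)^2/(1+\delta)\ge1-3\delta\ge1-2\epsilon$.

The set $H\setminus V$ has at least $h-2p=K+1$ tasks, each of utility at least $\bar u$. So the subtracted term is at most $\frac12u(H\setminus V)$. Consequently

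$$u(F)+u(S)\ \ge\ u(I)+\frac12u(H\setminus V)+\Big(\frac12-\epsilon\Big)u(T^*\setminus H),$$

which is at least the stated bound. ∎

**Corollary 5.5** *For fixed $p$ and $\epsilon$, Algorithm 5.2 obtains utility at least*

$$\min\Big\{\frac1{\chi(p)},\ \frac12-\epsilon\Big\}\cdot\mathrm{OPT}.$$

*Hence ratio $\chi(p)$ is achievable in polynomial time for each fixed $p\ge3$, and every fixed ratio above 2 is achievable for $p\le2$. Moreover, there is a set $X\subseteq T^*$ of at most $p$ tasks such that the utility obtained is at least*

$$\Big(\frac12-\epsilon\Big)u(T^*\setminus X)\ \ge\ \Big(\frac12-\epsilon\Big)(\mathrm{OPT}-p\,u_{\max}).$$

*Proof* Color $\Gamma$ properly with the least possible number $c$ of colors. Every two color classes are joined by an edge, since otherwise they could be merged. So $\binom c2\le p$, and $c\le\chi(p)$. The most valuable color class is an independent set $I$ with $u(I)\ge u(V)/\chi(p)$. Theorem 5.4 now gives the first bound. For $p\ge3$ we have $\chi(p)\ge3$, so $\epsilon=1/6$ gives ratio $\chi(p)$.

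For the last statement, let $X$ contain one endpoint of each edge, and apply Theorem 5.4 with $I=V\setminus X$. ∎

Together with Theorem 4.1, this shows that $\chi(p)$ is the approximation threshold for every fixed $p$, unless $P=NP$.

### 5.5 Bounded requirements

The instances of Theorem 4.1 require large numbers to be matched exactly. Without this feature, the ratio need not grow with $p$.

**Theorem 5.6** *Fix $p\ge1$ and a rational $\epsilon\in(0,\frac12)$.*

1. *Given a rational $\eta\in(0,1)$, one can find disjoint coalitions for tasks of total utility at least $(\frac12-\epsilon)\mathrm{OPT}$, such that each of these tasks receives at least $(1-\eta)d_{t,i}$ units of each resource $i$. The time is polynomial in the input size and $1/\eta$.*
2. *One can find a solution of utility at least $(\frac12-\epsilon)\mathrm{OPT}$, with all requirements of its tasks met in full, in time polynomial in the input size and $d_{\max}=\max_{t,i}d_{t,i}$.*

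*Proof* Define $H$ and the parts as in the proof of Theorem 5.4, but take $F=H$. Let $G_i$ now be the shortest prefix of list $i$ that contains $M$ members of $P_0$, and let $\theta_i$ be the amount of resource $i$ held by its last agent. If there is no such prefix, let $G_i=\mathcal A$ and $\theta_i=0$. Put $G=\bigcup_iG_i$ and $B_t=P_t\cap G$.

The point $(x,y)$ constructed in that proof is again feasible for (5). Indeed, $U=P_0$ now contains $M$ agents with $r_{a,i}\ge\theta_i$ whenever $\theta_i>0$.

Since $|G\cap P_0|\le pM$, there are polynomially many possibilities for $H$, the prefixes, the thresholds and the set $B=G\setminus P_0$. We try them all. It remains to find a good partition of $B$ among the tasks of $H$.

For each $t\in H$ and each $i$ with $d_{t,i}>0$, let $\gamma_{t,i}=\eta d_{t,i}/n$. The *signature* of a partition $(B'_t)_{t\in H}$ is the vector of the numbers

$$\min\Big\{\sum_{a\in B'_t}\lfloor r_{a,i}/\gamma_{t,i}\rfloor,\ \lceil n/\eta\rceil\Big\}.$$

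There are at most $(\lceil n/\eta\rceil+1)^{ph}$ signatures. By placing the agents of $B$ one at a time, dynamic programming finds a partition for every attainable signature. For each of these partitions, run lines 6–10 of Algorithm 5.2 with the requirements of the tasks in $H$ lowered to $(1-\eta)d_{t,i}$. Return the best result.

Let $(B'_t)$ be the partition found for the signature of $(B_t)$. Rounding down loses at most $n\gamma_{t,i}=\eta d_{t,i}$, so

$$r_i(B'_t)\ \ge\ \min\{r_i(B_t)-\eta d_{t,i},\ d_{t,i}\}.$$

The lowered residual requirements for $(B'_t)$ are therefore at most the original ones for $(B_t)$. The set $\mathcal A'$ is the same, so $(x,y)$ remains feasible. The final calculation in the proof of Theorem 5.4, with $V=I=\emptyset$, proves the first statement.

For the second statement, take $\eta=1/(d_{\max}+1)$. An integer that is at least $(1-\eta)d_{t,i}$ is then at least $d_{t,i}$. ∎

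## 6 Conclusions

For a fixed number $p$ of resource types, and assuming $P\ne NP$, the approximation threshold of coalition formation in the resource model is $\chi(p)$. The threshold is attained for $p\ge3$ and approached arbitrarily closely for $p\le2$. No bound on coalition size or on the number of agent types is needed. The dependence on $p$ comes from at most $p$ tasks, and it disappears when requirements are polynomially bounded or may be missed slightly.

These results classify the complexity of the problem. The exponent in the running time of Algorithm 5.2 is doubly exponential in $p$, so the algorithm is not practical as stated, and we report no experiments. Theorem 4.2 rules out a comparable ratio in time polynomial in $p$, unless $P=NP$, but much smaller exponents may be possible.

Two questions about the ratio remain. We do not know whether ratio exactly 2 is achievable for $p=2$. We also do not claim that the factor 2 in Theorem 5.6 is optimal. Ray's reduction [17], whose numbers are polynomially bounded after scaling, shows that for $p\ge2$ it cannot be brought arbitrarily close to 1 when requirements must be met in full, unless $P=NP$.
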